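# The exact smoothness threshold for oscillations of empirical distribution functions under physical dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how smooth the innovation density must be for the empirical distribution function of a causal process $X_k=\varepsilon_k+Y_{k-1}$ to oscillate at the rate $\sqrt{b_n\log n}$ of an independent sample. Fix an innovation law with a bounded density and finite variance, and consider the processes whose $\mathcal L^2$ physical dependence measures have a summable nonincreasing majorant. The rate holds almost surely for all these processes, and for all $b_n\to0$ with $\log n=O(nb_n)$, if and only if the density has modulus of continuity $O\big(\sqrt{b\log(1/b)/\log\log(1/b)}\big)$. We obtain the corresponding criterion for every moment order $\alpha\le2$ and every summability exponent. Without the monotone majorant, we show that one full derivative can be removed from the smoothness condition of Wu (2006), given a bounded density, and that this is optimal when $1<\alpha\le2$.

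## 1. Introduction

Consider a stationary time series

$$X_k=\varepsilon_k+Y_{k-1},\qquad Y_k=g(\xi_k),\qquad \xi_k=(\ldots,\varepsilon_{k-1},\varepsilon_k),\tag{1.1}$$

driven by iid innovations $\varepsilon_i$ through a measurable function $g$. Linear processes and nonlinear autoregressions have this form. Let $F$ be the distribution function of $X_0$ and $F_n$ the empirical distribution function of $X_1,\ldots,X_n$. Put $G_n=\sqrt n(F_n-F)$ and

$$\Delta_n(b)=\sup_{|x-y|\le b}|G_n(x)-G_n(y)|.$$

Call a positive sequence $(b_n)$ *admissible* if $b_n\to0$ and $\log n=O(nb_n)$. For independent observations with a bounded density, every admissible sequence satisfies

$$\Delta_n(b_n)=O_{\rm a.s.}\big(\sqrt{b_n\log n}\big).\tag{1.2}$$

Wu [16] gave conditions under which (1.2) essentially survives dependence. Fix $0<\alpha\le2$. Let $X_k^*$ be obtained from $X_k$ by replacing $\varepsilon_0$ with an independent copy, and let $\delta_k=\|X_k-X_k^*\|_\alpha$ be the physical dependence measure of [15]. Write $\varphi$ for the characteristic function of $\varepsilon_0$. By Theorems 2.1 and 2.2 of [16], the two conditions

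$$\int_{\mathbb R}|\varphi(t)|^2(1+t^2)|t|^\alpha\,dt<\infty,\tag{1.3}$$

$$\sum_{k=0}^\infty\delta_k^{\alpha/2}<\infty\tag{1.4}$$

imply, for admissible $(b_n)$,

$$\Delta_n(b_n)=O_{\rm a.s.}\big(\sqrt{b_n\log n}\big)+o_{\rm a.s.}\big(b_n\sqrt{\log n}\,\log\log n\big).\tag{1.5}$$

The related bounds in [13, 14] also rest on derivatives of the innovation density or of the conditional density. Phandoidaen and Richter [9, Section 2.4] obtain the iid uniform rate, in probability, for kernel density estimators. They assume a Lipschitz conditional density, polynomial decay of $\delta_k$ and a restriction on the bandwidth. For linear processes, repeated convolution supplies extra smoothness, which is exploited in [10]. These results give sufficient conditions, and we are not aware of a necessary one for the class (1.1).

Here we find the condition that should take the place of (1.3). When (1.4) is imposed on the nonincreasing majorant of $(\delta_k)$, our condition is necessary and sufficient for each individual bounded innovation density. It is exact down to an iterated logarithm. Necessity refers to the class (1.1) as a whole, and the processes that establish it are nonlinear.

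Section 2 states the results and Section 3 proves them. Section 4 lists the questions that remain.

## 2. Main results

Write $\|Z\|_\alpha=(\mathbb E|Z|^\alpha)^{1/\alpha}$ and $\|\cdot\|=\|\cdot\|_2$. For functions on $\mathbb R$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Lebesgue norms. **Throughout, $0<\alpha\le2$, $\|\varepsilon_0\|_\alpha<\infty$, and $\varepsilon_0$ has a density $p$ bounded by a constant $c_0$.** For (1.1), this bound is condition (2.4) of [16]. Let

$$\omega(b)=\sup_{|u|\le b}|p(\cdot+u)-p|_\infty .$$

For $q>0$, let $\mathcal C_q$ be the class of all processes (1.1) with this innovation law such that

$$\sum_{k=1}^\infty\bar\delta_k^{\,q}<\infty,\qquad\text{where }\bar\delta_k=\sup_{j\ge k}\delta_j .$$

Processes in $\mathcal C_{\alpha/2}$ satisfy (1.4), and the converse holds when $\delta_k$ is nonincreasing. For $q\le\alpha/2$ define $\kappa$ and, for small $b$, $w_\kappa$ by

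$$\frac1{2\kappa}=\frac1q-\frac1\alpha,\qquad w_\kappa(b)=b^{\kappa-1/2}\Big(\frac{\log(1/b)}{\log\log(1/b)}\Big)^{1/2}.\tag{2.1}$$

Then $0<\kappa\le\alpha/2$, with $\kappa=\alpha/2$ exactly when $q=\alpha/2$. Also, $\kappa\le1/2$ exactly when $q\le\alpha/(1+\alpha)$.

**Theorem 2.1.** *For every $q>0$ the following are equivalent.*

(a) *Bound (1.2) holds for every process in $\mathcal C_q$ and every admissible $(b_n)$.*

(b) *Bound (1.5) holds for every process in $\mathcal C_q$ and every admissible $(b_n)$.*

(c) *We have $q\le\alpha/2$ and, if $q>\alpha/(1+\alpha)$, also*

$$\omega(b)=O(w_\kappa(b))\quad\text{as }b\to0.\tag{2.2}$$

In particular, no bounded density, however smooth, allows a larger exponent in (1.4). For $\alpha=2$ and $q=1$, condition (2.2) reads

$$\omega(b)=O\Big(\sqrt{b\log(1/b)/\log\log(1/b)}\Big).$$

Every $1/2$-Hölder density meets it. A density that follows a Brownian path on some interval misses it, by Lévy's theorem on the modulus of continuity. So do the uniform and exponential densities.

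The threshold comes from a more general two-term bound. Below, regular variation is at zero, and regularly varying functions are taken positive and continuous on $(0,1]$.

**Theorem 2.2.** *Let $\alpha/(1+\alpha)<q\le\alpha/2$. Let $w$ be regularly varying with positive index, and assume $w_\kappa=O(w)$. Consider the bound*

$$\Delta_n(b_n)=O_{\rm a.s.}\Big(\sqrt{b_n\log n}+b_n^{1-\kappa}w(b_n)\sqrt{\log\log n}\Big).\tag{2.3}$$

(i) *If $\omega=O(w)$, then (2.3) holds for every process in $\mathcal C_q$ and every admissible $(b_n)$.*

(ii) *If $\omega\ne O(w)$, then there are a process in $\mathcal C_q$ and a nonincreasing sequence $(b_n)$, with $n^{-1/10}\le b_n\le n^{-1/128}$ for large $n$, for which (2.3) fails with probability one.*

(iii) *Let $\tilde w$ be regularly varying with index in $(0,1)$, and assume $\tilde w\neq O(w)$. Then there is a density $p$ with $\omega=O(\tilde w)$ for which the conclusion of (ii) holds with a bounded process whose marginal density is Lipschitz.*

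In [16] the marginal density and its derivative are assumed square integrable. We do not assume this, and the process in (ii) need not satisfy it. The process in (iii) does, so that assumption does not allow a weaker modulus.

The next result uses (1.4) as it stands.

**Theorem 2.3.** *Assume (1.4). If $\alpha>1$, assume also that $\omega(b)=O(b^{(\alpha-1)/2})$. Then (1.2) holds for every admissible $(b_n)$.*

Thus for $\alpha\le1$, boundedness of $p$ can replace (1.3). For $1<\alpha\le2$, Fourier inversion and the Cauchy–Schwarz inequality give

$$\omega(b)\le C\,b^{(\alpha-1)/2}\Big(\int|\varphi(t)|^2|t|^\alpha dt\Big)^{1/2}.$$

So the factor $1+t^2$ can be deleted from (1.3), and the second term can be deleted from (1.5).

Nothing more can be deleted when $1<\alpha\le 2$. Take gamma innovations with shape $r\ge1$. Then $|\varphi(t)|^2=(1+t^2)^{-r}$ and $\omega(b)\asymp b^{\min(r-1,1)}$. By Theorems 2.1 and 2.3, (1.5) holds for all processes satisfying (1.4) and all admissible $(b_n)$ if and only if $r\ge(1+\alpha)/2$. For any $0<s<\alpha$, the shapes just below this value have $\int|\varphi|^2|t|^sdt<\infty$, so the remaining exponent $\alpha$ cannot be lowered. With $\alpha=2$ and chi-square innovations, (1.3) asks for six degrees of freedom, whereas three suffice and two do not.

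The lower bound is obtained by shifting $Y$ by an amount $d$ during random stretches of length $L$. The class $\mathcal C_q$ allows $L$ of order nearly $d^{-2\kappa}$, and such shifts contribute about $d\,\omega(d)\sqrt{L\log\log n}$ to $\Delta_n(d)$. For the matching upper bound, a union bound over locations would produce $\log n$ instead of $\log\log n$. Lemma 3.4 avoids this loss by treating all locations at once.

## 3. Proofs

The letters $c,C$ denote positive constants, and $\Gamma$ denotes an almost surely finite random variable. All three may change from line to line. Sums over $i<n$ start at $i=0$. Put

$$\Lambda(n,s)=\log(2s)+\log\log(3n).$$

Let $F_\varepsilon$ be the distribution function of $\varepsilon_0$. Following [16], write $G_n=G_n^\diamond+G_n^*$, where

$$F_n^*(x)=\frac1n\sum_{i<n}F_\varepsilon(x-Y_i),\qquad G_n^*=\sqrt n(F_n^*-F).$$

We use Lemma 3.3 of [16] with the Borel–Cantelli lemma. Together they say that if $p$ is bounded, $\|X_0\|_\alpha<\infty$ and $\log n=O(nb_n)$, then almost surely, for all large $n$,

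$$\sup_{|x-y|\le b_n}|G_n^\diamond(x)-G_n^\diamond(y)|\le C\sqrt{b_n\log n}.\tag{3.1}$$

We also use Potter's bounds [2, Theorem 1.5.6]. If $w$ is regularly varying with index $\gamma$ and $\eta>0$, then

$$w(u)/w(b)\le C\max\{(u/b)^{\gamma+\eta},(u/b)^{\gamma-\eta}\},\qquad u,b\in(0,1].\tag{3.2}$$

The first lemma combines the maximal ergodic theorem with an exponential inequality, as in Cuny [5]. We need it uniformly over a countable family.

**Lemma 3.1.** *Fix integers $m\ge0$ and $\ell\ge1$. Let $\mathcal G_i=\sigma(\xi_{i-m})$, and let $V_i=V(\xi_{i-m})\ge0$ be square integrable. For $s=1,2,\ldots$, let $Z_i^s$ be $\mathcal G_i$-measurable with values in a separable Hilbert space, and assume $\mathbb E(Z_i^s|\mathcal G_{i-\ell})=0$. The constants below are absolute.*

(i) *Suppose $|Z_i^s|\le\lambda+V_i$ for some $\lambda>0$, and let $x\ge0$. Outside an event of probability at most $C(\|V_0\|^2/\lambda^2+e^{-x})$,*

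$$\Big|\sum_{i<n}Z_i^s\Big|\le C\lambda\sqrt{n\ell\,(x+\Lambda(n,s))}\quad\text{for all }n,s.$$

(ii) *If $|Z_i^s|\le V_i$, then*

$$\mathbb E\sup_{n,s}\frac{|\sum_{i<n}Z_i^s|}{\sqrt{n\ell\,\Lambda(n,s)}}\le C\|V_0\|.$$

*Proof.* First let $M_k=\sum_{r\le k}\zeta_r$ be a square integrable Hilbert-valued martingale for a filtration $(\mathcal F_r)$. Put $A_k=\sum_{r\le k}\{|\zeta_r|^2+\mathbb E(|\zeta_r|^2|\mathcal F_{r-1})\}$. We claim that for $v,y>0$,

$$\mathbb P\big(\exists k:\ |M_k|>\sqrt v\,(3/2+\sqrt{2y}),\ A_k\le v\big)\le e^{-y}.\tag{3.3}$$

Let $\phi(z)=(v+|z|^2)^{1/2}$. Concavity of the square root gives

$$\phi(z+\zeta)\le\phi(z)+\frac{\langle z,\zeta\rangle}{\phi(z)}+\frac{|\zeta|^2}{2\sqrt v}.$$

Hence $|M_k|\le\frac32\sqrt v+\tilde M_k$ on $\{A_k\le v\}$, where $\tilde M_k=\sum_{r\le k}\langle M_{r-1},\zeta_r\rangle/\phi(M_{r-1})$. This is a real martingale with increments bounded by $|\zeta_r|$. As in Bercu and Touati [1], the inequality $e^{u-u^2/2}\le1+u+u^2/2$ shows that $\exp(\theta\tilde M_k-\theta^2A_k/2)$ is a supermartingale. Its maximal inequality with $\theta=\sqrt{2y/v}$ gives (3.3).

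For (i), let $\zeta_r^s$ and $\bar V_r$ be the sums of $Z_i^s$ and $V_i$ over $r\ell\le i<(r+1)\ell$. Let $\mathcal H_r=\mathcal G_{(r+1)\ell-1}$. Then $\zeta_r^s$ is $\mathcal H_r$-measurable and $\mathbb E(\zeta_r^s|\mathcal H_{r-2})=0$. So the even blocks and the odd blocks each form a martingale difference sequence.

The sequence $W_r=\bar V_r^2+\mathbb E(\bar V_r^2|\mathcal H_{r-2})$ is stationary, with mean at most $2\ell^2\|V_0\|^2$. By the maximal ergodic theorem, outside an event of probability at most $3\|V_0\|^2/\lambda^2$,

$$\sum_{i<n}V_i^2\le n\lambda^2\quad\text{and}\quad\sum_{r<n}W_r\le n\ell^2\lambda^2\qquad\text{for all }n.\tag{3.4}$$

Under (3.4), an incomplete last block contributes at most $2\lambda\sqrt{n\ell}$, by the Cauchy–Schwarz inequality. This also settles the case $n<\ell$. Moreover,

$$\sum_{r<2^k}\big\{|\zeta_r^s|^2+\mathbb E(|\zeta_r^s|^2|\mathcal H_{r-2})\big\}\le v_k:=6\cdot2^k\ell^2\lambda^2 .$$

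Apply (3.3) to both parities, with $v=v_k$ and $y=x+2\log(2s)+2\log(k+1)$. Summed over $s\ge1$ and $k\ge0$, the exceptional probabilities total at most $Ce^{-x}$. For $n\ge\ell$, take the least $k$ with $2^k\ge n/\ell$. Then $v_k\le12n\ell\lambda^2$, and (i) follows.

For (ii), apply (i) with $\lambda=y\|V_0\|$ and $x=2\log y$, where $y\ge1$. The supremum exceeds $Cy\sqrt{1+\log y}\,\|V_0\|$ with probability at most $Cy^{-2}$. This tail is integrable. □

Let $(\varepsilon_i')$ be an independent copy of $(\varepsilon_i)$. For $m\ge0$, let $Y_{i,m}$ be obtained from $Y_i$ by replacing every $\varepsilon_l$, $l\le i-m$, with $\varepsilon_l'$. Then $Y_{i,m}$ has the same law as $Y_i$ and is independent of $\xi_{i-m}$. The following estimate is standard.

**Lemma 3.2.** $\mathbb E|Y_i-Y_{i,m}|^\alpha\le8\sum_{k>m}\delta_k^\alpha$.

*Proof.* First replace only the innovations at lags $m,\ldots,r-1$, and call the result $\tilde Y$. Replacing the single lag $k$ changes $Y_i$ by $\delta_{k+1}$ in $\|\cdot\|_\alpha$. For $\alpha\le1$, the bound for $Y_i-\tilde Y$ follows by subadditivity.

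For $\alpha>1$, condition on the innovations that are not replaced. Each of $Y_i$ and $\tilde Y$ differs from their common conditional mean by a sum of martingale differences with $\mathcal L^\alpha$ norms at most $\delta_{m+1},\ldots,\delta_r$. The von Bahr–Esseen inequality [12], $\mathbb E|\sum\zeta_k|^\alpha\le2\sum\mathbb E|\zeta_k|^\alpha$, then gives the bound.

As $r\to\infty$, $\tilde Y\to Y_{i,m}$ in probability, because $g$ can be approximated in probability by functions of finitely many coordinates. Fatou's lemma finishes the proof. □

Taking $m=0$ shows that $Y_0$ and $X_0$ lie in $\mathcal L^\alpha$ under (1.4). Hence (3.1) is available under (1.4). Write

$$S_n(\Psi)=\sum_{i<n}\{\Psi(Y_i)-\mathbb E\Psi(Y_i)\}.$$

The next proof uses a dyadic decomposition of the past, in the spirit of Peligrad and Utev [8].

**Lemma 3.3.** *Let the process belong to $\mathcal C_q$ with $q\le\alpha/2$. Fix $0<a<2\kappa$ and put $\chi(u)=\min(u^a,u^\alpha)$. For $s\ge1$, let $t_s\ge1$, and let $\Psi_s$ be a Borel map from $\mathbb R$ to a separable Hilbert space with $\Psi_s(Y_0)$ integrable. Assume that for all $i$, $m\ge0$ and $s$,*

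$$\big|\mathbb E[\Psi_s(Y_i)|\xi_{i-m}]-\mathbb E\Psi_s(Y_i)\big|^2\le\mathbb E\big[\chi(t_s|Y_i-Y_{i,m}|)\,\big|\,\xi_{i-m}\big].\tag{3.5}$$

*Then almost surely $|S_n(\Psi_s)|\le\Gamma\,t_s^\kappa\sqrt{n\Lambda(nt_s,s)}$ for all $n$ and $s$.*

*Proof.* Let $m_j=2^j-1$, and define

$$U_{i,m}=\big(\mathbb E[|Y_i-Y_{i,m}|^\alpha|\xi_{i-m}]\big)^{1/2},\qquad V_{i,j}=2^{j\alpha/(4\kappa)}(U_{i,m_j}+U_{i,m_{j+1}}).$$

Put $e_l=2^{l/q}\bar\delta_{2^l}$. Then $\sum e_l^q<\infty$ by Cauchy condensation. Lemma 3.2 and (2.1) give

$$\|U_{i,m_j}\|^2\le8\sum_{l\ge j}e_l^\alpha2^{-l\alpha/(2\kappa)}.$$

Since $q\le\alpha/2$, it follows that

$$\sum_{j\ge0}\|V_{0,j}\|\le C\sum_{j\ge0}\sum_{l\ge j}e_l^{\alpha/2}2^{-(l-j)\alpha/(4\kappa)}<\infty.\tag{3.6}$$

By Jensen's inequality, the square root of the right side of (3.5) is at most $\min(t_s^{a/2}U_{i,m}^{a/\alpha},\,t_s^{\alpha/2}U_{i,m})$. By (3.6), this tends to zero almost surely along $m=m_j$. Therefore $\Psi_s(Y_i)-\mathbb E\Psi_s(Y_i)=\sum_{j\ge0}Z^s_{i,j}$, where

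$$Z^s_{i,j}=\mathbb E[\Psi_s(Y_i)|\xi_{i-m_j}]-\mathbb E[\Psi_s(Y_i)|\xi_{i-m_{j+1}}].$$

With $R=R_{s,j}=t_s2^{-j/(2\kappa)}$, the same estimate gives

$$|Z^s_{i,j}|\le2\min\{R^{a/2}(1+V_{i,j}),\ R^{\alpha/2}V_{i,j}\},\qquad 2^{j/2}=t_s^\kappa R^{-\kappa}.\tag{3.7}$$

For each $j$, Lemma 3.1 can be used with $m=m_j$ and $\ell=2^j$.

Suppose $\kappa=\alpha/2$. Apply Lemma 3.1(ii) to $Z_{i,j}^s/(2R^{\alpha/2})$. By (3.7),

$$\Big|\sum_{i<n}Z^s_{i,j}\Big|\le\Gamma_j\,t_s^\kappa\sqrt{n\Lambda(n,s)}\quad\text{for all }n,s,\qquad\mathbb E\Gamma_j\le C\|V_{0,j}\|.$$

By (3.6), $\sum_j\Gamma_j<\infty$ almost surely, which proves the lemma in this case.

Suppose $\kappa<\alpha/2$. The variables $Z^s_{i,j}/(2\min\{R^{a/2},R^{\alpha/2}\})$ are bounded by $1+V_{i,j}$. Apply Lemma 3.1(i) with $\lambda=1$ and $x=2\log(j+2)$. The exceptional probabilities are summable in $j$ by (3.6). The finitely many exceptional $j$ are covered by Lemma 3.1(ii), with envelope $1+V_{i,j}$. Hence, for all $n,s,j$,

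$$\Big|\sum_{i<n}Z^s_{i,j}\Big|\le\Gamma\,t_s^\kappa\min\{R^{a/2-\kappa},R^{\alpha/2-\kappa}\}\sqrt{n\,(\Lambda(n,s)+\log(j+2))}.$$

Since $a/2<\kappa<\alpha/2$, the minimum is at most $2^{-c|j-j_0|}$, where $j_0=2\kappa\log_2t_s$. Summing over $j$ proves the lemma. □

Let $\mu$ be the law of $Y_0$, and let $\nu_n(A)=\sum_{i<n}\{\mathbf 1_{Y_i\in A}-\mu(A)\}$. Fix a smooth even probability density $\psi$ supported in $[-1,1]$. Put $\psi_j(x)=2^j\psi(2^jx)$ for $j\ge0$, and $\psi_{-1}=0$.

The next lemma is the key to the upper bound. It controls a weighted Hilbert norm by a transport cost. Loeper [7] proved an inequality of this kind for measures with bounded densities. Here $\mu$ may be singular, and we adapt the weight to $\mu$. For an iterated logarithm law in $\mathcal L^1$ under strong mixing, see [6].

**Lemma 3.4.** *Let the process belong to $\mathcal C_q$ with $\alpha/(1+\alpha)<q\le\alpha/2$. Then almost surely*

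$$|\psi_j*\nu_n|_1\le\Gamma\,2^{\kappa j}\sqrt{n\log\log(3n2^j)}\qquad\text{for all }n\ge1,\ j\ge0.$$

*Proof.* Since $\kappa>1/2$, we can fix $1<a<2\kappa$. Given $j$, put $t=2^j$ and

$$K(x)=t(1+t|x|)^{-a},\qquad\rho=K*\mu.$$

The function $\rho$ is positive and continuous, and $\int\rho=2/(a-1)$ for every $j$. Define $\Psi:\mathbb R\to L^2(\mathbb R)$ by

$$\Psi(y)(x)=\psi_j(x-y)/\sqrt{\rho(x)}.$$

Jensen's inequality gives $1/\rho(x)\le\mathbb E[1/K(x-Y_0)]$. Therefore $|\Psi(y)|^2\le C(1+t^a\mathbb E|y-Y_0|^a)$, and $\Psi(Y_0)$ is square integrable.

The variable $Y_{i,m}$ has law $\mu$ and is independent of $\xi_{i-m}$. So $\mathbb E[K(x-Y_{i,m})|\xi_{i-m}]=\rho(x)$. The conditional Cauchy–Schwarz inequality now gives

$$\frac{\big|\mathbb E[\psi_j(x-Y_i)-\psi_j(x-Y_{i,m})|\xi_{i-m}]\big|^2}{\rho(x)}\le\mathbb E\Big[\frac{|\psi_j(x-Y_i)-\psi_j(x-Y_{i,m})|^2}{K(x-Y_{i,m})}\,\Big|\,\xi_{i-m}\Big].$$

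Integrate over $x$. The left side becomes the left side of (3.5) for $\Psi$. On the right, substitute $z=t(x-Y_{i,m})$ and put $u=t(Y_i-Y_{i,m})$. The integral inside the conditional expectation becomes

$$\int|\psi(z-u)-\psi(z)|^2(1+|z|)^a\,dz\le C\min(u^2,|u|^a)\le C\chi(|u|).$$

Thus $c\Psi$ satisfies (3.5), with $c$ independent of $j$. Apply Lemma 3.3 with $s=j+1$ and $t_s=2^j$. To finish, note that $|\psi_j*\nu_n|_1\le(\int\rho)^{1/2}|S_n(\Psi)|$. □

We shall pair Lemma 3.4 with the decomposition

$$F_\varepsilon=\sum_{j\ge0}Q_j*(\psi_j+\psi_{j-1}),\qquad Q_j=F_\varepsilon*(\psi_j-\psi_{j-1}).\tag{3.8}$$

The partial sums are $F_\varepsilon*\psi_J*\psi_J$, so the series converges uniformly. Let

$$\omega_2(d)=\sup_x|F_\varepsilon(x+d)-2F_\varepsilon(x)+F_\varepsilon(x-d)|.$$

Then $\omega_2(d)\le d\,\omega(d)$. Also $\omega_2(d)>0$ for $d>0$, since otherwise the bounded function $F_\varepsilon$ would be constant on each lattice $x+d\mathbb Z$. The following fact is classical; compare [17].

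**Lemma 3.5.** *Let $w$ be regularly varying with index in $(0,1)$. Then $\omega_2(d)=O(dw(d))$ if and only if $\omega=O(w)$. In that case*

$$|Q_j|_\infty\le C2^{-j}w(2^{-j}),\qquad|Q_j'|_\infty\le Cw(2^{-j}),\qquad j\ge0.\tag{3.9}$$

*Proof.* One implication follows from $\omega_2(d)\le d\,\omega(d)$. For the other, assume $\omega_2(d)=O(dw(d))$. Since $\psi$ is even, $|F_\varepsilon*\psi_j-F_\varepsilon|_\infty\le\sup_{d\le2^{-j}}\omega_2(d)$. With (3.2), this gives the first bound in (3.9).

The first and second derivatives of the $j$th term of (3.8) are then bounded by $Cw(2^{-j})$ and $C2^jw(2^{-j})$. Hence, by (3.2),

$$\omega(b)\le C\sum_j\min(1,2^jb)\,w(2^{-j})\le Cw(b).$$

Finally, $Q_j'=p*(\psi_j-\psi_{j-1})$, which gives the second bound in (3.9). □

We turn to the examples. They superpose independent layers at widely separated scales, a device familiar from counterexamples in weak dependence [3].

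Put $N_0=2$. For $m\ge1$, take $r_m\in(0,1/2]$, integers $L_m\ge1$ and numbers $d_m>0$ such that

$$d_m\le N_{m-1}^{-2},\qquad\text{where }N_m=\lceil L_m/(r_md_m)\rceil^{10}.\tag{3.10}$$

In particular $N_m\ge N_{m-1}^{20}$. Define $\beta_m$ by $(1-\beta_m)^{L_m}=1-r_m$, so that $r_m/L_m\le\beta_m\le2r_m/L_m$.

The variable $F_\varepsilon(\varepsilon_i)$ is uniform. From its binary digits we can form independent Bernoulli variables $B_i^{(m)}$, $m\ge1$, with means $\beta_m$. Let

$$J_i^{(m)}=\max_{0\le l<L_m}B^{(m)}_{i-l},\qquad Y_i=\sum_{m\ge1}d_mJ_i^{(m)}.\tag{3.11}$$

The layers $J^{(m)}$ are independent, and $J_i^{(m)}$ is Bernoulli with mean $r_m$. Let $\mu_m$ be the law of $Y_i^-=\sum_{l<m}d_lJ_i^{(l)}$. Put $\Phi_m=F_\varepsilon*\mu_m$ and

$$D_m=\sup_x|\Phi_m(x+d_m)-2\Phi_m(x)+\Phi_m(x-d_m)|.$$

**Lemma 3.6.** *The process defined by (1.1) and (3.11) has the following properties.*

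(i) *It belongs to $\mathcal C_q$ if $d_mr_m^{1/\alpha}L_m^{1/q-1/\alpha}\le2^{-m}$ for all $m$.*

(ii) *If $r_m\le2^{-m-2}$ for all $m$, then $D_m\ge\omega_2(d_m)/2$.*

(iii) *Almost surely, for every large $m$ there is $n\in[N_m,N_m^2]$ such that*

$$\Delta_n(d_m)\ge cD_m\sqrt{r_mL_m\log\log n}-C\sqrt{d_m\log n}.$$

*Proof.* (i) Let $v=\min(1,\alpha,q)$. Replacing $\varepsilon_0$ can change $J^{(m)}_{k-1}$ only if $1\le k\le L_m$, and then with probability at most $4r_m/L_m$. Since $\|\cdot\|_\alpha^v$ is subadditive,

$$\bar\delta_k^{\,v}\le\sum_m d_m^v(4r_m/L_m)^{v/\alpha}\mathbf 1_{k\le L_m},\qquad k\ge1.$$

Minkowski's inequality in $\ell^{q/v}$ gives $(\sum_k\bar\delta_k^{\,q})^{v/q}\le C\sum_m2^{-mv}<\infty$.

(ii) The measure $\mu_m$ has mass at least $3/4$ at zero. So $|h*\mu_m|_\infty\ge|h|_\infty/2$ for every bounded continuous $h$.

(iii) Fix $m$ and drop it from $d,r,L,N,\beta,J$. Choose $x$ at which the second difference defining $D_m$ has modulus at least $D_m/2$. Let

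$$h(y)=F_\varepsilon(x+d-y)-F_\varepsilon(x-y),\qquad\bar h(z)=\mathbb Eh(Y_0^-+dz).$$

Then $0\le h\le c_0d$, the function $h$ is $c_0$-Lipschitz, and $|\bar h(1)-\bar h(0)|\ge D_m/2$. The layers beyond $m$ add at most $2N^{-2}$ to $Y_i$. So for $N\le n\le N^2$,

$$\sqrt n\,[G_n^*(x+d)-G_n^*(x)]=(\bar h(1)-\bar h(0))\,T_n+E_n+O(1),\tag{3.12}$$

where the last term is bounded by $4c_0$ and

$$T_n=\sum_{i<n}(J_i-r),\qquad E_n=\sum_{i<n}\{h(Y_i^-+dJ_i)-\bar h(J_i)\}.$$

Let $M=N_{m-1}$. Then $M\ge L_l$ for all $l<m$, and $M\le1/d$. Given the layer $J$, the summands of $E_n$ are centered and bounded by $c_0d$. They are also independent along each residue class modulo $M$. Hoeffding's inequality, applied in each class, shows that

$$|E_n|\le4c_0d\sqrt{Mn\log n}\le4c_0\sqrt{nd\log n}\tag{3.13}$$

except with probability $2Mn^{-4}\le2n^{-3}$. Thus, almost surely, (3.13) holds for all large $m$ and all $n\in[N,N^2]$.

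It remains to find a large value of $|T_n|$. The covariance of $J_0$ and $J_l$ vanishes for $|l|\ge L$. For $|l|<L$ it equals

$$(1-r)^2\big[(1-\beta)^{-(L-|l|)}-1\big]\ge\beta(L-|l|)/4.$$

Therefore $\sigma_n^2:=\operatorname{Var}T_n\ge nrL/8$ for $n\ge N$.

We use the Berry–Esseen bound of Chen and Shao [4, Theorem 2.6]. For a sum of centered $L$-dependent variables with total variance one, the Kolmogorov distance to the standard normal law is at most $CL^2$ times the sum of the third absolute moments. For $T_n/\sigma_n$ with $n\ge N$, this distance is at most $CL^2n\sigma_n^{-3}\le CN^{-1/3}$. Consequently, for large $m$,

$$\mathbb P\big(|T_{2n}-T_n|\ge\sigma_n\sqrt{\log\log N}\big)\ge(\log N)^{-2/3}.$$

Take $n=4^kN$ with $k\ge0$ and $2n\le N^2$. This gives at least $c\log N$ such events. They are independent, because they involve disjoint sets of innovations. The probability that none occurs is at most $\exp\{-c(\log N)^{1/3}\}$, which is summable in $m$. So almost surely, for every large $m$, some $n\in[N,N^2]$ satisfies

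$$|T_n|\ge c\sqrt{nrL\log\log n}.$$

Finally, the sequence equal to $d_m$ on $[N_m,N_{m+1})$ is admissible, since $d_m\ge N_m^{-1/10}$. So (3.1) applies to it. Combining (3.1), (3.12) and (3.13) proves (iii). □

*Proof of Theorem 2.3.* We may assume $b_n\le1$ for all $n$. By (3.1), it suffices to treat $G_n^*$.

We first discretize. Let $x_n=\lceil n^{3/\alpha}\rceil$. The expectation of $F_n^*(-x_n)+1-F_n^*(x_n)$ is $O(n^{-3})$, so this quantity is almost surely at most $1/n$ for large $n$. Hence $\sup_{|x|\ge x_n}|G_n^*(x)|=O_{\rm a.s.}(n^{-1/2})$. Also, $G_n^*$ is $c_0\sqrt n$-Lipschitz, and $n^{-1/2}=O(\sqrt{b_n\log n})$. It is therefore enough to bound $n^{-1/2}S_n(h)$ for the functions

$$h(u)=F_\varepsilon(y-u)-F_\varepsilon(x-u),\qquad x,y\in n^{-1}\mathbb Z\cap[-x_n,x_n],\quad0<y-x\le2b_n.\tag{3.14}$$

List all these functions in order of increasing $n$. Those belonging to stage $n$ receive indices $s$ with $\log s=O(\log n)$.

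For $h$ as in (3.14), with $b=b_n$ and $v=|u-u'|$,

$$|h(u)-h(u')|\le\min\{2b\,\omega(v),\ v\,\omega(2b)\}\le C\sqrt b\,v^{\alpha/2}.$$

For $\alpha>1$, the last step follows by considering $v\le b$ and $v>b$ separately. For $\alpha\le1$, it follows from $\omega\le c_0$ and $\min(b,v)\le b^{1-\alpha/2}v^{\alpha/2}$.

Let $\Psi_s=h/(C\sqrt b)$. Then $\Psi_s(Y_i)-\mathbb E\Psi_s(Y_i)=\sum_{j\ge0}Z_{i,j}^s$, where now

$$Z^s_{i,j}=\mathbb E[\Psi_s(Y_i)|\xi_{i-j}]-\mathbb E[\Psi_s(Y_i)|\xi_{i-j-1}].$$

Let $Y_i'$ be $Y_i$ with only $\varepsilon_{i-j}$ replaced. Then

$$|Z^s_{i,j}|\le\mathbb E\big[|Y_i-Y_i'|^{\alpha/2}\,\big|\,\xi_{i-j}\big].$$

This envelope does not depend on $s$, and its $\mathcal L^2$ norm is at most $\delta_{j+1}^{\alpha/2}$. Apply Lemma 3.1(ii) with $\ell=1$, and sum over $j$ using (1.4). We obtain $|S_n(\Psi_s)|\le\Gamma\sqrt{n\Lambda(n,s)}$ for all $n,s$. This proves (1.2). □

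*Proof of Theorem 2.2.* Let $\gamma$ be the index of $w$. Since $w_\kappa=O(w)$, we have $0<\gamma\le\kappa-1/2$.

(i) We have $\sqrt n\,G_n^*=F_\varepsilon*\nu_n$. By (3.8), (3.9) and Lemma 3.4, for $|x-y|\le b\le1$,

$$|G_n^*(x)-G_n^*(y)|\le\Gamma\sum_{j\ge0}\min(b,2^{-j})\,w(2^{-j})\,2^{\kappa j}\sqrt{\log\log(3n2^j)}.$$

Because $0<\gamma<\kappa\le1$, (3.2) shows that $\min(b,2^{-j})w(2^{-j})2^{\kappa j}$ is at most

$$Cb^{1-\kappa}w(b)\,2^{-c|j-\log_2(1/b)|}.$$

For large $n$ we have $1/b_n\le n$. The sum with $b=b_n$ is then $O(b_n^{1-\kappa}w(b_n)\sqrt{\log\log n})$. Together with (3.1), this gives (2.3).

(ii) By Lemma 3.5, $\omega_2(d)/(dw(d))$ is unbounded as $d\to0$. Let $r_m=2^{-m-2}$. Choose $d_m\le2^{-m}$ inductively so that (3.10) holds and $\omega_2(d_m)\ge8^md_mw(d_m)$, taking

$$L_m=\lfloor(2^md_m)^{-2\kappa}\rfloor.\tag{3.15}$$

By Lemma 3.6(i), the process lies in $\mathcal C_q$. By Lemma 3.6(ii) and $\kappa\le1$,

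$$D_m\sqrt{r_mL_m}\ge c\,2^md_m^{1-\kappa}w(d_m).\tag{3.16}$$

Since $L_m\le d_m^{-2}$ and $r_m^{-1}\le4/d_m$, we have $d_m^{-10}\le N_m\le d_m^{-64}$. Put

$$b_n=\min(d_m,n^{-1/128})\qquad\text{for }N_m\le n<N_{m+1}.$$

This sequence is nonincreasing, lies in the stated range, and equals $d_m$ on $[N_m,N_m^2]$. On that interval $\log n\asymp\log(1/d_m)$, so

$$\sqrt{d_m\log n}\le Cd_m^{1-\kappa}w_\kappa(d_m)\sqrt{\log\log n}\le Cd_m^{1-\kappa}w(d_m)\sqrt{\log\log n}.$$

At the times given by Lemma 3.6(iii), the ratio of $\Delta_n(b_n)$ to the rate in (2.3) is therefore at least $c2^m-C$. This tends to infinity.

(iii) The ratio $\tilde w/w$ is regularly varying and unbounded, so it is unbounded along the negative powers of $2$. Take $r_m=1/2$ and $L_m$ as in (3.15). Choose such powers $d_m\le2^{-m}$ so that (3.10) holds and $8^mw(d_m)\le\tilde w(d_m)\le1$. Let $a_m=2^{-m}\tilde w(d_m)$ and

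$$p(x)=p_0(x)\Big[1+\sum_{m\ge1}a_m\cos(\pi x/d_m)\Big],\qquad p_0(x)=(1-|x|)_+ .$$

The characteristic function of $p_0$ is nonnegative and vanishes on $2\pi\mathbb Z\setminus\{0\}$. Hence $p$ is a probability density bounded by $2$, and $\varphi(\pi/d_m)\ge a_m/2$. By (3.2),

$$\omega(b)\le Cb+C\sum_ma_m\min(1,b/d_m)\le C\tilde w(b).$$

For $l<m$, the ratio $d_l/d_m$ is an even integer. So the characteristic function of $\mu_m$ equals $1$ at $\theta=\pi/d_m$. The second difference defining $D_m$ vanishes outside $[-2,3]$, and its Fourier transform at $\theta$ has modulus $4\varphi(\theta)/\theta$. It follows that $D_m\ge ca_md_m$. This gives (3.16), and the rest of the proof of (ii) applies unchanged.

The process is bounded, and its marginal density is $p*\mu$. Here $\mu$ is the convolution over $m$ of the uniform laws on $\{0,d_m\}$. Convolving $p_0(x)\cos(\pi x/d_m)$ with the $m$th of these laws gives

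$$\tfrac12\cos(\pi x/d_m)\,[p_0(x)-p_0(x-d_m)],$$

whose Lipschitz constant is at most $1+\pi/2$. Convolution with the other factors preserves this bound. Since $\sum a_m\le1$, the marginal density is Lipschitz. □

*Proof of Theorem 2.1.* Clearly (a) implies (b).

Assume (c), and suppose first that $\kappa\le1/2$. Use the discretization (3.14), with $\Psi_s=h/(2c_0b_n)$ and $t_s=1/b_n$. Then $|\Psi_s(u)-\Psi_s(u')|\le\min(1,t_s|u-u'|)$, so (3.5) holds for any $0<a<2\kappa$. By Lemma 3.3, uniformly over the functions of stage $n$,

$$n^{-1/2}|S_n(h)|=O_{\rm a.s.}\big(b_n^{1-\kappa}\sqrt{\log n}\big)=O_{\rm a.s.}\big(\sqrt{b_n\log n}\big).$$

With (3.1), this gives (a).

If $\kappa>1/2$, apply Theorem 2.2(i) with $w=w_\kappa$. The function $u/\log u$ is eventually increasing, and $1/b_n\le n$ for large $n$. So the second term in (2.3) is $O(\sqrt{b_n\log n})$, and (a) follows again.

Now assume that (c) fails. If $\alpha/(1+\alpha)<q\le\alpha/2$, apply Theorem 2.2(ii) with $w=w_\kappa$. It gives a process that violates (1.2) for a sequence with $b_n\le n^{-1/128}$. For such a sequence, (1.5) and (1.2) are equivalent. So (b) fails.

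It remains to treat $q>\alpha/2$. Fix $0<\eta<\min(1,2-\alpha/q)$, and take $d_m=N_{m-1}^{-2}$ and $r_m=L_m^{\eta-1}$. As $L_m\to\infty$ with the earlier choices fixed,

$$r_m\to0,\qquad r_m^{1/\alpha}L_m^{1/q-1/\alpha}=L_m^{1/q-(2-\eta)/\alpha}\to0,\qquad\log N_m=O(\log L_m).$$

Recall that $\omega_2(d_m)>0$. We can therefore choose each $L_m$ so large that the hypotheses of Lemma 3.6(i) and (ii) hold and

$$\omega_2(d_m)\sqrt{r_mL_m}=\omega_2(d_m)L_m^{\eta/2}\ge m\log N_m .$$

Let $b_n=d_m$ on $[N_m,N_{m+1})$. By Lemma 3.6(iii), $\limsup_n\Delta_n(b_n)/\log n=\infty$ almost surely. This contradicts (1.5), so (b) fails. □

## 4. Conclusion and open problems

For iid uniform observations, Stute [11] showed that $\Delta_n(b_n)$ has exact order $\sqrt{b_n\log(1/b_n)}$ when, for example, $b_n=n^{-\eta}$ with $0<\eta<1$. So the rate in (1.2) cannot be reduced in general. Theorem 2.1 identifies the bounded innovation densities for which no process in $\mathcal C_q$ exceeds it. Three questions remain.

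First, for $1<\alpha\le2$ and under (1.4) alone, we have shown that $\omega(b)=O(b^{(\alpha-1)/2})$ is sufficient and that $\omega=O(w_{\alpha/2})$ is necessary. The two conditions differ by the factor $\sqrt{\log(1/b)/\log\log(1/b)}$. The necessary condition would also be sufficient if Lemma 3.4 held without the monotone majorant. We have not been able to decide whether it does.

Second, the bandwidths in Theorem 2.2(ii) lie between two powers of $n$, but are constant over long stretches. The iterated logarithm in Lemma 3.6 arises from these stretches. For the single sequence $b_n=n^{-\eta}$, the exact logarithmic factor in the threshold is open.

Third, Theorem 2.2(iii) shows that requiring a Lipschitz marginal density does not weaken the critical modulus. It does not say which individual densities $p$ admit a counterexample with such a marginal.

## References

[1] Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18** 1848–1869.

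[2] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

[3] Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*, Vols. 1–3. Kendrick Press.

[4] Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* **32** 1985–2028.

[5] Cuny, C. (2015). A compact LIL for martingales in 2-smooth Banach spaces with applications. *Bernoulli* **21** 374–400.

[6] Dedecker, J. and Merlevède, F. (2023). Almost sure invariance principle for the Kantorovich distance between the empirical and the marginal distributions of strong mixing sequences. arXiv:2301.05512.

[7] Loeper, G. (2006). Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.* **86** 68–79.

[8] Peligrad, M. and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* **33** 798–815.

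[9] Phandoidaen, N. and Richter, S. (2021). Empirical process theory for nonsmooth functions under functional dependence. arXiv:2108.08512.

[10] Schick, A. and Wefelmeyer, W. (2008). Convergence rates in weighted $L_1$ spaces of kernel density estimators for linear processes. *ALEA* **4** 117–129.

[11] Stute, W. (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10** 86–107.

[12] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

[13] Wu, W. B. (2004). Empirical processes of dependent random variables. arXiv:math/0412267.

[14] Wu, W. B. (2005). On the Bahadur representation of sample quantiles for dependent sequences. *Ann. Statist.* **33** 1934–1963.

[15] Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA* **102** 14150–14154.

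[16] Wu, W. B. (2006). Oscillations of empirical distribution functions under dependence. In *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. **51** 53–61. arXiv:math/0612692.

[17] Zygmund, A. (1945). Smooth functions. *Duke Math. J.* **12** 47–76.
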